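# Distributed Kernel Regression: The Learning Curve of Collaborative Training on an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collaborative training algorithm of Predd, Kulkarni and Poor, agents with overlapping databases exchange only their predictions on the examples they share. This paper determines the worst-case risk of that method, up to logarithmic factors, for every pattern of sharing in which each agent keeps half of its data private. The answer is given by a new spectral invariant of the network, which depends on the smoothness of the kernel and interpolates between algebraic connectivity and the spanning tree packing number. It identifies the networks on which collaboration attains the centralized minimax rate, and it gives the rate on the others. The lower bound also holds when exact agreement is replaced by any quadratic distillation penalty.

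## I. Introduction

Suppose that $m$ agents hold overlapping parts of a database of $n$ examples and may compare predictions only on the examples they have in common. Predd, Kulkarni and Poor [1] introduced this model, together with a kernel regression algorithm for it. They showed that the algorithm reproduces the centralized estimator when the examples shared by neighboring agents span their entire local function spaces. That condition is suited to kernels of finite rank. For other kernels they expected collaboration to help on a network that is connected in a suitable sense. What is that sense, and how accurate are the agents on a given network?

We answer both questions for kernels of polynomial smoothness $b>1$, the standard examples of which have eigenvalues of order $l^{-b}$. To each network we attach numbers $0=\kappa_1\le\dots\le\kappa_m$, its *connectivity spectrum*. Let the noise variance be $\sigma^2$, and let the regularization be chosen to resolve $D$ eigenfunctions. Up to logarithmic factors, the worst-case risk is then

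$$D^{-b}+\frac{\sigma^2D}{n}\,m_{\rm eff}(D),\qquad m_{\rm eff}(t):=\sum_{a=1}^m\Big(1+\frac{\kappa_a}{t}\Big)^{1-2b}.\tag{1}$$

Centralized training corresponds to $m_{\rm eff}=1$ and isolated training to $m_{\rm eff}=m$. The upper bound holds for every kernel in the class, after polynomially many passes. The lower bound holds on every network for a linear kernel, and on regular networks for Matérn kernels with $b<2$.

One consequence is that neither the minimum cut nor the spectral gap decides whether collaboration succeeds. Another is that no network can guarantee the centralized rate with an overlap per agent of the order of the effective dimension. A further power of $m$ is needed, and we find the best one.

### A. Related Work

The closest works are [1] and its sequel [2], which bounds the generalization error from above in terms of the topology and the capacity of the kernel. We know of no earlier matching bounds for general networks.

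Exchanging predictions is now usually called distillation. Reference [3] proves a nearly minimax rate for a server-based algorithm, using $n^{b/(b+1)}\log^3n$ public inputs when the target lies in the kernel's Hilbert space. It assumes less about the kernel and the local sample sizes than we do, but treats one topology. References [4]–[6] allow a graph. They prove optimization and consensus guarantees with respect to a common reference set or measure. When agents may exchange models, centralized rates are known on connected graphs [7], [8]. In the present model, the topology affects the risk even after infinitely many passes.

Several of our tools have precedents. The equation defining the spectrum is a relative of Lewis weights and of Forster's transform [9], and we solve it by the contraction method of [10]. The upper bound controls leverage scores, as in spectral sparsification [11]. The lower bound uses high frequencies to absorb constraints, an idea found in [12], [13]. Lemma 1 follows an argument of [14], and the partition at the end of Proposition 1 is taken from [15].

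### B. Organization

Section II collects background. Section III describes the model, constructs the connectivity spectrum, proves the two halves of (1), and evaluates the result on several networks. Section IV discusses its limits.

## II. Preliminaries

### A. Regularized Kernel Regression

We observe $y_j=\eta(x_j)+\xi_j$ for $j=1,\dots,n$, where $n\ge4$. The inputs are independent copies of a random variable $X$. The $\xi_j$ are centered, have variance $\sigma^2$, and are independent of each other and of the inputs.

Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a measurable kernel $K$, and suppose that $\eta\in\mathcal H$. Put $K_x=K(\cdot,x)$ and $\Sigma=\mathbf E K_XK_X^*$. Thus $\|f\|_2^2:=\mathbf Ef(X)^2=\langle f,\Sigma f\rangle$. The eigenvalues of $\Sigma$ are $\tau_1\ge\tau_2\ge\cdots$, with eigenfunctions $\psi_l$ orthonormal in $\mathcal H$. Unmarked norms are Hilbert or operator norms, and $\Pi(V)$ is the orthogonal projection onto $V$.

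Throughout, we assume that for some $b>1$ and $C_K\ge1$,

$$K(x,x)\le C_K,\qquad \langle K_x,(I+k^b\Sigma)^{-1}K_x\rangle\le C_Kk^{1-b}\quad\text{for all }x\text{ and }k>0.\tag{2}$$

This is a form of the usual condition $\|f\|_\infty\le C\|f\|^{1/b}\|f\|_2^{1-1/b}$ of [16]. It holds with $b=2r/d$ for Sobolev spaces of order $r>d/2$ on bounded Lipschitz domains in $\mathbb R^d$, if $X$ has a density bounded below. It also holds if $\tau_l\le Cl^{-b}$ and the functions $\psi_l/\sqrt{\tau_l}$ are uniformly bounded. When $\tau_l\asymp l^{-b}$, the centralized minimax rate over the unit ball is $n^{-b/(b+1)}$ [16].

We write $s=s_0\log n$, where $s_0$ is a sufficiently large constant. The constants $s_0,c,C$ depend only on $b$ and $C_K$ and, in the lower bounds, on the kernel. They never depend on the network.

### B. Successive Projections

Let $\mathcal C_1,\dots,\mathcal C_m$ be closed subspaces of a Hilbert space, and let $\mathcal P=\Pi(\mathcal C_m)\cdots\Pi(\mathcal C_1)$.

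**Lemma 1.** *For all $v$, $i$ and $t\ge1$, we have $\operatorname{dist}(\mathcal P^tv,\mathcal C_i)^2\le2m^{3/2}t^{-1/2}\|v\|^2$. The same holds for $\mathcal P^*$.*

*Proof.* Let $v_t=\mathcal P^tv$ and $d_t=\|v_t\|^2-\|v_{t+1}\|^2$. The squared lengths of the $m$ steps from $v_t$ to $v_{t+1}$ sum to $d_t$. Hence $\operatorname{dist}(v_t,\mathcal C_i)^2$ and $\|v_t-v_{t+1}\|^2$ are both at most $md_t$. The numbers $\|v_t-v_{t+1}\|^2$ are nonincreasing and sum to at most $m\|v\|^2$. Therefore $d_t\le2\|v\|\|v_t-v_{t+1}\|\le2(m/t)^{1/2}\|v\|^2$. The adjoint is the same product in reverse order. ∎

### C. Sums of Random Operators

**Lemma 2.** *Let $\Gamma_j$ be finitely many independent positive semidefinite random operators, and let $H_0\succeq0$ be fixed. Suppose that $H=H_0+\sum_j\mathbf E\Gamma_j$ is invertible and that $\Gamma_j\preceq\epsilon H$, where $\epsilon\le1/16$. Suppose also that either the dimension or the sum of the ranks of the $\Gamma_j$ is at most $n$. Then*

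$$\tfrac12H\preceq H_0+\sum_j\Gamma_j\preceq\tfrac32H$$

*except with probability $8(n+1)e^{-1/(18\epsilon)}$.*

*Proof.* We use [17, Thm. 7.7.1]. If $Z_j$ are independent centered symmetric matrices with $Z_j\preceq\epsilon I$ and $\sum\mathbf EZ_j^2\preceq V$, then for $t\ge\|V\|^{1/2}+\epsilon/3$,

$$\mathbf P\Big\{\lambda_{\max}\Big(\sum_jZ_j\Big)\ge t\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+\epsilon t/3}\Big).$$

Put $Y_j=H^{-1/2}\Gamma_jH^{-1/2}$. Take $Z_j=\pm(Y_j-\mathbf EY_j)$, $t=1/2$ and $V=\epsilon(\sum\mathbf EY_j+uu^*)$, where $u$ is a unit vector. Then $\epsilon\le\|V\|\le2\epsilon$ and $\operatorname{tr}V\le\epsilon(n+1)$, which gives the claim. In infinite dimensions, apply this to increasing finite-dimensional compressions of the $Y_j$. ∎

## III. The Risk of Collaborative Training

### A. The Model

Agent $i$ holds the examples indexed by $S_i\subseteq\{1,\dots,n\}$. As in [1], the family $\{S_i\}$ is called an *ensemble*. It is fixed before the data are drawn. Let $n_i=|S_i|\ge1$ and $N=\sum_in_i$, and let $\partial j\ne\emptyset$ be the set of agents holding example $j$.

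An example is *private* if $|\partial j|=1$ and *shared* otherwise. We assume that some example is shared, and that at least half of each agent's examples are private. In particular, $n\le N\le2n$. The ensemble is otherwise arbitrary.

The algorithm of [1] starts from $z=y$ and $f_i=0$. In each pass, agents $i=1,\dots,m$ in turn perform the update

$$f_i\leftarrow\arg\min_{f\in\mathcal H}\sum_{j\in S_i}(f(x_j)-z_j)^2+\lambda_i\|f-f_i\|^2,\qquad z_j\leftarrow f_i(x_j)\quad(j\in S_i).$$

Let $f_{i,T}$ be the estimate after $T$ passes. By [1, Thm. 3], the limits $f_{i,\infty}$ minimize $\|z-y\|^2+\sum_i\lambda_i\|f_i\|^2$ subject to $f_i(x_j)=z_j$ for all $j\in S_i$. We take $\lambda_i=n_iD^{-b}$ with $D\ge1$, and study the risk

$$\mathcal R_T(\eta)=\sum_i\frac{n_i}N\,\mathbf E\|f_{i,T}-\eta\|_2^2.$$

We work with $g=(\sqrt{\lambda_i}f_i)_i\in\mathcal H^m=\mathbb R^m\otimes\mathcal H$. The update of agent $i$ is then the orthogonal projection of $(z,g)\in\mathbb R^n\oplus\mathcal H^m$ onto $\mathcal C_i=\{z_j=f_i(x_j)\text{ for all }j\in S_i\}$. Put

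$$A=D^b\,I\otimes\Sigma,\qquad g_\eta=(\sqrt{\lambda_i}\,\eta)_i.$$

Then $\sum_in_i\|f_i-\eta\|_2^2=\|A^{1/2}(g-g_\eta)\|^2$ and $\|g_\eta\|^2=ND^{-b}\|\eta\|^2$.

The holders of example $j$ agree at $x_j$ exactly when $g(x_j)\in\mathbb R^m$ is orthogonal to

$$U_j=\operatorname{span}\{e_i/\sqrt{n_i}-e_{i'}/\sqrt{n_{i'}}:i,i'\in\partial j\}.$$

Let $\mathcal F$ be the space of all $g$ for which this holds for every $j$.

Finally, assign each example $j$ to one of its holders $i$, called its owner, and put $\phi_j=\lambda_i^{-1/2}e_i\otimes K_{x_j}$. The vector $\Phi g=(\langle\phi_j,g\rangle)_j$ lists the owners' predictions. With $E_i=e_ie_i^T\otimes I$, we have

$$\mathbf E\phi_j\phi_j^*=\frac{AE_i}{n_i},\qquad\tfrac12A\preceq\mathbf E\Phi^*\Phi\preceq A,\qquad\phi_j\phi_j^*\preceq\frac{C_KD}{n_i}(I+A).\tag{3}$$

The last inequality follows from (2).

### B. The Connectivity Spectrum

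Let $U=\sum_jU_j$ and $\gamma=(b-1)/2$. Powers of a matrix with range $U$ are taken on $U$ and vanish on $U^\perp$.

**Definition 1.** The *connectivity matrix* is the positive semidefinite matrix $M$ with range $U$ that satisfies

$$M=\sum_{j=1}^nP_j,\qquad P_j=\Pi(M^{-\gamma}U_j).\tag{4}$$

Its eigenvalues $0=\kappa_1\le\dots\le\kappa_m$ form the *connectivity spectrum*. We denote orthonormal eigenvectors by $u_1,\dots,u_m$.

Informally, (4) distributes the agreement constraints among the modes of disagreement, and mode $u_a$ receives $\kappa_a$ of them. We shall use the matrices $W_j=M^\gamma P_jM^\gamma$, which have range $U_j$ and sum to $M^b$.

For comparison, let $\Delta=\sum_j\Pi(U_j)$, with eigenvalues $\mu_1\le\dots\le\mu_m$. When the $n_i$ are equal and sharing is pairwise, $\Delta$ is half the graph Laplacian. Let $\delta_+$ be the largest number of shared examples held by one agent. Let $\delta_-$ be the largest $t$ such that $\Delta\succeq t\,\Pi(U_j)$ for all $j$.

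**Lemma 3.** *Equation (4) has exactly one solution. It satisfies $\sum_a\kappa_a=N-n$, $M_{ii}\le n_i$, $W_j\preceq\delta_+^{b-1}\Pi(U_j)$, and*

$$\delta_-^{b-1}\Delta\preceq M^b\preceq\delta_+^{b-1}\Delta.\tag{5}$$

*Proof.* Let $\theta=1-1/b$, and let the columns of $B_j$ be an orthonormal basis of $U_j$. For $L$ positive definite on $U$, define

$$\Psi(L)=\sum_{j\text{ shared}}B_j(B_j^TL^{-\theta}B_j)^{-1}B_j^T.$$

When $L=M^b$, the $j$th term is $W_j$. So (4) is equivalent to $\Psi(M^b)=M^b$.

Since $t^\theta$ is operator monotone, $\Psi$ preserves the semidefinite order. Also $\Psi(tL)=t^\theta\Psi(L)$. Hence $\Psi$ contracts by the factor $\theta$ in Thompson's metric $\min\{\log t:t^{-1}L\preceq L'\preceq tL\}$, which is complete [18]. There is thus a unique fixed point, and the iterates of $\Psi$ converge to it.

Taking traces in (4) gives $\sum_a\kappa_a=\sum_j(|\partial j|-1)=N-n$. Next, $W_j\preceq M^{b-1}$, and $W_je_i=0$ unless $j\in S_i$. By Jensen's inequality,

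$$(M^b)_{ii}\le n_i(M^{b-1})_{ii}\le n_i(M^b)_{ii}^{\theta},$$

so $M_{ii}\le(M^b)_{ii}^{1/b}\le n_i$.

We have $W_j\preceq\|M\|^{b-1}\Pi(U_j)$ and $\Delta\preceq\delta_+I$. Summing over $j$ gives $\|M\|\le\delta_+$, and both upper bounds follow.

For the lower bound, put $L_0=\delta_-^{b-1}\Delta$. Then $L_0\succeq\delta_-^b\Pi(U_j)$, so $L_0^\theta\succeq\delta_-^{b-1}\Pi(U_j)$ and $B_j^TL_0^{-\theta}B_j\preceq\delta_-^{1-b}I$. Thus $\Psi(L_0)\succeq L_0$, and the iterates from $L_0$ increase to $M^b$. ∎

The next result relates the spectrum to familiar quantities. For a partition $\pi$ of the agents, let $\pi(j)$ be the number of parts that meet $\partial j$. The weak partition connectivity [19] is

$$\omega=\min_{|\pi|\ge2}\frac{\sum_j(\pi(j)-1)}{|\pi|-1}.$$

For pairwise sharing, the Nash-Williams–Tutte theorem says that $\lfloor\omega\rfloor$ is the largest number of edge-disjoint spanning trees.

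**Proposition 1.** *Suppose that the bipartite graph of agents and examples is connected. Then $\mu_2\le\kappa_2\le\omega$. Moreover, $\kappa_2\to\mu_2$ as $b\downarrow1$, and $\kappa_2\to\omega$ as $b\to\infty$.*

*Proof.* Here $\dim U=m-1$ and $\delta_-\ge\mu_2$, so the claims about $\mu_2$ follow from (5).

Given $\pi$, let $V$ consist of the $v\in U$ for which $v_i/\sqrt{n_i}$ is constant on each part. Its dimension is $|\pi|-1$. The inner product between $M^\gamma V$ and $M^{-\gamma}U_j$ has the same rank as that between $V$ and $U_j$, which is at most $\pi(j)-1$. Hence

$$(|\pi|-1)\kappa_2\le\sum_j\operatorname{tr}\big(\Pi(M^\gamma V)P_j\big)\le\sum_j(\pi(j)-1).$$

This proves $\kappa_2\le\omega$.

Since $\|M\|\le\delta_+$, it remains to consider a sequence $b\to\infty$ along which $M$ converges. Let $\kappa\ge\mu_2$ be the least eigenvalue of the limit on $U$, with multiplicity $p$ and eigenprojection $\Pi_\infty$. The projections $\Pi_b$ onto $u_2,\dots,u_{p+1}$ converge to $\Pi_\infty$.

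Choose $U_j'\subseteq U_j$ that $\Pi_\infty$ maps bijectively onto $\Pi_\infty U_j$. The other eigenvalues on $U$ stay a fixed factor above $\kappa$ while $\gamma\to\infty$. So the angle between $M^{-\gamma}v$ and the range of $\Pi_b$ tends to zero, uniformly over nonzero $v\in U_j'$. Therefore

$$p\kappa=\lim\sum_j\operatorname{tr}(\Pi_bP_j)\ge\sum_j\dim\Pi_\infty U_j.$$

The points $v_i=\Pi_\infty e_i/\sqrt{n_i}$ have affine dimension $p$. Choose $p+1$ affinely independent ones, and let $F_0\subset\dots\subset F_p$ be their successive affine hulls. Partition the agents according to the first $F_r$ that contains $v_i$. Points taken from distinct parts are affinely independent, so $\dim\Pi_\infty U_j\ge\pi(j)-1$. This partition has $p+1$ parts, whence $\kappa\ge\omega$. ∎

### C. An Upper Bound

**Theorem 1.** *Assume (2). If $sD\le\min_in_i$ and $n^{4b+6}\le T\le\infty$, then*

$$\mathcal R_T(\eta)\le C\Big(\|\eta\|^2D^{-b}+\frac{\sigma^2D}n\,m_{\rm eff}(sD)\Big).$$

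The condition on $D$ reflects the fact that agent $i$'s estimate lies in a space of dimension at most $n_i$ [1, Thm. 4].

For the proof, let $\mathcal Q=\bigoplus_j\operatorname{ran}P_j$, which has dimension $N-n\le n$. Define

$$G:\mathcal H^m\to\mathcal Q,\qquad Gg=\big(P_jM^\gamma g(x_j)\big)_j.$$

Then $\ker G=\mathcal F$ and $G^*G=\sum_jW_j\otimes K_{x_j}K_{x_j}^*$. For a matrix $Y\succeq0$, write $J[Y]=I+Y^b\otimes\Sigma$. Diagonalizing $Y$ and using (2) gives

$$\langle v\otimes K_x,J[Y]^{-1}(v\otimes K_x)\rangle\le C_K\,v^TY^{1-b}v\qquad(v\in\operatorname{ran}Y).\tag{6}$$

**Lemma 4.** *If $sD\le\min_in_i$, the event $\mathcal E$ on which*

$$\tfrac14(I+A)\preceq I+\Phi^*\Phi\preceq\tfrac32(I+A)\quad\text{and}\quad I+s^{-b}G^*G\succeq\tfrac12J[M/s]$$

*has probability at least $1-n^{-b-1}$.*

*Proof.* The first assertion follows from (3) and Lemma 2 with $\epsilon=2C_K/s$.

For the second, the mean of $I+s^{-b}G^*G$ is $J[M/s]$. Let $q\in\operatorname{ran}P_j$ be a unit vector and put $v=M^\gamma q$. By (6),

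$$s^{-b}\langle v\otimes K_x,J[M/s]^{-1}(v\otimes K_x)\rangle\le C_K/s.$$

Hence $s^{-b}W_j\otimes K_xK_x^*\preceq(C_K/s)J[M/s]$, and Lemma 2 applies again. ∎

*Proof of Theorem 1.* By Fatou's lemma we may take $T$ finite. Put $J=J[DI+M/s]$. In the first two steps we condition on inputs in $\mathcal E$.

*Step 1: the range of the iteration.* Let $t\ge n^{4b+5}$, let $v$ be a unit vector, and let $(z,g)$ be $\mathcal P^tv$ or $(\mathcal P^*)^tv$. For $j\in S_i$, the functional $z_j-f_i(x_j)$ vanishes on $\mathcal C_i$ and has squared norm at most $1+C_K/\lambda_i\le2C_Kn^b$. Since $m\le n$, Lemma 1 gives

$$|z_j-f_i(x_j)|^2\le4C_Kn^{-b-1}.$$

Thus $n\|z-\Phi g\|^2\le4C_K$. The space $U_j$ is supported on $\partial j$ and orthogonal to $(\sqrt{\lambda_i})_i$, so Lemma 3 gives

$$\|Gg\|^2\le n^{b-1}\sum_j\sum_{i\in\partial j}\lambda_i|f_i(x_j)-z_j|^2\le8C_K.$$

Also $\|z\|,\|g\|\le1$ and $J\preceq2^{b-1}(I+A+J[M/s])$. The inequalities defining $\mathcal E$ now yield

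$$n\|z-\Phi g\|^2+\langle g,Jg\rangle\le C.\tag{7}$$

*Step 2: a factorization.* Define an invertible operator on $\mathbb R^n\oplus\mathcal H^m$ by

$$\Theta(w,h)=(n^{-1/2}w+\Phi J^{-1/2}h,\;J^{-1/2}h).$$

Inequality (7) says that $\Theta^{-1}\mathcal P^t$ and $\Theta^{-1}(\mathcal P^*)^t$ have norm at most $C$. Splitting $T$ into two such values of $t$, we obtain $\mathcal P^T=\Theta B\Theta^*$ with $\|B\|\le C$.

The point $(\Phi g_\eta,g_\eta)$ lies in every $\mathcal C_i$, and the initial point differs from it by $(\xi,-g_\eta)$. The output therefore satisfies

$$g_T-g_\eta=J^{-1/2}B\big[\Xi\xi-(0,J^{-1/2}g_\eta)\big],\qquad\Xi\xi=(n^{-1/2}\xi,\;J^{-1/2}\Phi^*\xi).$$

The operators $A$ and $J$ commute, $J\succeq I+A$, and $\Xi^*\Xi=n^{-1}I+\Phi J^{-1}\Phi^*$. Average over the noise and apply Hölder's inequality with two Schatten 4-norms. This gives

$$\mathbf E_\xi\|A^{1/2}(g_T-g_\eta)\|^2\le C\|g_\eta\|^2+C\sigma^2\|AJ^{-1}\|_{\rm HS}\big(1+\|\Phi J^{-1}\Phi^*\|_{\rm HS}\big).\tag{8}$$

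*Step 3: the Hilbert–Schmidt norms.* Put $k_a=D+\kappa_a/s$ and

$$d_{\rm eff}=D^{2b}\sum_ak_a^{1-2b}=D\,m_{\rm eff}(sD)\ge1.$$

Averaging (2) over $X$ gives $\sum_l\tau_l/(1+k^b\tau_l)\le C_Kk^{1-b}$. Each term is at most $k^{-b}$, so

$$\|AJ^{-1}\|_{\rm HS}^2=\sum_{a,l}\Big(\frac{D^b\tau_l}{1+k_a^b\tau_l}\Big)^2\le C_Kd_{\rm eff}.$$

By independence and (3), the squared off-diagonal entries of $\Phi J^{-1}\Phi^*$ have expected sum at most $\operatorname{tr}(J^{-1}AJ^{-1}A)\le C_Kd_{\rm eff}$. If $i$ owns $j$, then (6) and Cauchy–Schwarz give

$$\langle\phi_j,J^{-1}\phi_j\rangle^2\le\frac{C_K^2D^{2b}}{n_i^2}\Big(\sum_au_a(i)^2k_a^{1-2b}\Big)\Big(\sum_au_a(i)^2k_a\Big).$$

The last factor equals $D+M_{ii}/s\le2n_i$. Since agent $i$ owns at most $n_i$ examples, these terms sum to at most $2C_K^2d_{\rm eff}$. Thus the right side of (8) has expectation at most $C(\|g_\eta\|^2+\sigma^2d_{\rm eff})$. Dividing by $N$ bounds the contribution of $\mathcal E$ as required.

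Outside $\mathcal E$, we use $\|\mathcal P\|\le1$ and $\|A\|\le C_KD^b$. The conditional risk is then at most $C_K(n^b\sigma^2+\|\eta\|^2)$. After multiplication by $n^{-b-1}$, this too is within the stated bound. ∎

### D. A Matching Lower Bound

We consider two kernels, each with an associated factor $s'$.

- **Linear kernel.** Let $K(x,x')=\sum_ll^{-b}x^{(l)}x'^{(l)}$ on $[-\beta,\beta]^{\mathbb N}$. The coordinates of $X$ are independent and centered, with variance one. Put $s'=s$.
- **Matérn kernel.** Let $X$ be uniform on the torus $\mathbb T^d$, and let $K(x,x')=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^{-r}\cos(2\pi\nu\cdot(x-x'))$, with $b=2r/d\in(1,2)$. Put $s'=\delta_+/\delta_-$ and $\beta=\sqrt2$.

In both cases $\tau_l\asymp l^{-b}$ and $\|\psi_l\|_\infty^2\le\beta^2\tau_l$, so (2) holds.

The lower bound applies to a family of methods. A *consensus estimator* is the minimizer of

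$$\|y-\Phi g\|^2+\|g\|^2+\langle g,\Omega g\rangle,\tag{9}$$

where $\Omega\succeq0$ is a bounded operator that vanishes on $\mathcal F$ and depends on the data only through the shared inputs. This includes every distillation penalty $\sum_j\sum_{i,i'\in\partial j}w_{ii'j}(f_i(x_j)-f_{i'}(x_j))^2$ with nonnegative weights.

**Theorem 2.** *Let $K$ be either kernel. Suppose that $\min_in_i\ge s$, and put $D'=\min\{D,\min_in_i/s\}$. Then*

$$\sup_{\|\eta\|\le1}\mathcal R_\infty(\eta)\ge c\Big(D^{-b}+\frac{\sigma^2D'}n\,m_{\rm eff}(D'/s')\Big).$$

*The same bound holds for every consensus estimator.*

The main task is to find many smooth $g$ that satisfy all the agreement constraints. Write $\|g\|_2^2=\sum_i\|g_i\|_2^2$ and $p(k)=\#\{a:s'\kappa_a\le k\}$.

**Lemma 5.** *Fix $k\ge1$. With probability at least $3/4$, the space $\mathcal F$ contains a subspace of dimension at least $kp(k)/4$ on which $\|g\|^2\le Ck^b\|g\|_2^2$.*

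We write $p=p(k)$ and use two elementary facts. For $t\ge1$, the interval $(t,3t]$ contains at least $t$ integers. Also, at least half of the eigenvalues of a positive semidefinite matrix are at most twice their average.

*Proof for the linear kernel.* Define

$$V_0=\operatorname{span}\{u_a\otimes\psi_l:a\le p,\ k<l\le3k\},$$

$$V_1=\operatorname{span}\{u_a\otimes\psi_l:a>p,\ s\kappa_a<l\le3s\kappa_a\}.$$

These spaces are orthogonal in both inner products. We will use elements of $V_1$ to cancel the disagreements of elements of $V_0$.

Let $Q:\mathcal Q\to\mathbb R^m$ add up the blocks, so that $QQ^*=M$ by (4). Let $X_l$ multiply block $j$ by $x_j^{(l)}$. Let $\Lambda_l$ project onto the span of those $u_a$ for which $u_a\otimes\psi_l\in V_1$. Then

$$G\,\Pi(V_1)\,G^*=\sum_l\Gamma_l,\qquad\Gamma_l=l^{-b}X_lQ^*M^{b-1}\Lambda_lQX_l.$$

This is a finite sum of independent terms, and

$$\|\Gamma_l\|\le\beta^2l^{-b}\|M^b\Lambda_l\|\le\beta^2s^{-b}.$$

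Let $\Pi_0$ project onto $u_1,\dots,u_p$. The first elementary fact gives

$$\sum_ll^{-b}M^{b-1}\Lambda_l\succeq3^{-b}s^{1-b}(I-\Pi_0).$$

Taking expectations removes the off-diagonal blocks of $\Gamma_l$. Therefore

$$\sum_l\mathbf E\Gamma_l\succeq3^{-b}s^{1-b}(I-Y),\qquad Y=\bigoplus_jP_j\Pi_0P_j.$$

Now $\operatorname{tr}Y=\operatorname{tr}(\Pi_0M)\le pk/s$. So the spectral subspace $\mathcal Q_1$ on which $Y\preceq\frac12I$ has codimension at most $2pk/s$.

Apply Lemma 2 to the compressions of the $\Gamma_l$ to $\mathcal Q_1$, with $H_0=0$ and $\epsilon=2\cdot3^b\beta^2/s$. With probability at least $3/4$, their sum is at least $\frac143^{-b}s^{1-b}I$. On that event, the least-norm solution defines a linear map $h:V_0\to V_1$ with

$$G(g-h(g))\perp\mathcal Q_1,\qquad\|h(g)\|^2\le4\cdot3^bs^{b-1}\|Gg\|^2.$$

Each basis vector of $V_0$ satisfies $\|G(u_a\otimes\psi_l)\|^2\le\beta^2l^{-b}\kappa_a^b\le\beta^2s^{-b}$. Hence $\|Gg\|^2\le2\beta^2s^{-b}\|g\|^2$ on a subspace of $V_0$ of dimension at least $pk/2$. On that subspace $\|h(g)\|\le\|g\|$, because $s$ is large.

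Requiring in addition that $G(g-h(g))=0$ imposes at most $2pk/s\le pk/4$ linear conditions. The resulting vectors $g-h(g)$ form a subspace of $\mathcal F$ of dimension at least $pk/4$, and

$$\|g-h(g)\|^2\le2\|g\|^2\le2(3k)^b\|g\|_2^2\le2(3k)^b\|g-h(g)\|_2^2.\qquad∎$$

*Proof for the Matérn kernel.* Define $V_0$ as above, with the eigenvectors $w_a$ of $\Delta$ in place of the $u_a$. On $V_0$ we have $\|g\|^2\le Ck^b\|g\|_2^2$. By (5), $\delta_+^{b-1}\mu_a\le(s'\kappa_a)^b\le k^b$ for $a\le p$.

Fix $0<\epsilon<1/2$ and a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$. For shared $j\in S_i$, let $\rho_{ij}$ be the smaller of $\epsilon\delta_+^{-1/d}$ and half the distance from $x_j$ to the other shared inputs of agent $i$. For $g\in V_0$, define $h=h(g)$ by

$$h_i=\sum_{j\in S_i\text{ shared}}c_{ij}\,\chi\Big(\frac{\cdot-x_j}{\rho_{ij}}\Big),\qquad(c_{ij})_i=\Pi(U_j)g(x_j).$$

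Then $g-h\in\mathcal F$. The terms of $h_i$ have disjoint supports. For each integer $q\ge0$, its squared Sobolev norm of order $q$ is therefore at most $C_q\sum_jc_{ij}^2\rho_{ij}^{d-2q}$. Interpolation between $q=0$ and $q=\lceil r\rceil$ gives the same bound for $q=r$.

For $t<\epsilon^d/\delta_+$, a union bound gives $\mathbf P\{\rho_{ij}^d\le t\mid x_j\}\le C\delta_+t$. Since $d-2r=-d(b-1)$ and $b<2$, it follows that $\mathbf E\{\rho_{ij}^{d-2r}\mid x_j\}\le C_\epsilon\delta_+^{b-1}$.

For a basis vector $g=w_a\otimes\psi_l/\sqrt{\tau_l}$, we have $\mathbf E\sum_{i,j}c_{ij}^2=\mu_a\le\delta_+$. Hence

$$\mathbf E\|h\|_2^2\le C\epsilon^d,\qquad\mathbf E\|h\|^2\le C_\epsilon k^b.$$

Choose $\epsilon$ small and then $C'$ large. The quadratic form $\|h(g)\|_2^2+\|h(g)\|^2/(C'k^b)$ then has expected trace at most $\frac1{32}\dim V_0$ relative to $\|\cdot\|_2$. With probability at least $3/4$, its trace is at most $\frac18\dim V_0$. In that case it is at most $\frac14\|g\|_2^2$ on a subspace of dimension at least $pk/2$. There $\|g-h\|_2\ge\frac12\|g\|_2$ and $\|g-h\|^2\le Ck^b\|g\|_2^2$, as required. ∎

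*Proof of Theorem 2.* It suffices to treat consensus estimators, at a target that does not depend on $\Omega$. Indeed, with $\Omega=tG^*G$, the minimizers of (9) have norm at most $\|y\|$ and converge to $g_\infty$ as $t\to\infty$. Their risks converge by dominated convergence.

The minimizer of (9) is $R\Phi^*y$, where $R=(I+\Omega+\Phi^*\Phi)^{-1}$. Its risk, multiplied by $N$, is

$$\mathbf E\|A^{1/2}(\bar g-g_\eta)\|^2+\sigma^2\sum_j\mathbf E\nu_j,\qquad\bar g=R\Phi^*\Phi g_\eta,\quad\nu_j=\|A^{1/2}R\phi_j\|^2.\tag{10}$$

*Step 1: the bias.* Take $\eta=\psi_l$, where $l\asymp D$ and $4\beta^2\tau_l\le D^{-b}$. Comparing the noiseless objective at $\bar g$ and at $0$ gives

$$\|\bar g\|^2\le\|\Phi g_\eta\|^2\le n\beta^2\tau_l\le\tfrac14\|g_\eta\|^2.$$

Since $Ag_\eta=D^b\tau_lg_\eta$, the first term of (10) is at least $N\tau_l/4\ge cND^{-b}$.

*Step 2: reduction to $D=D'$.* Write $\Phi=D^{b/2}\Phi_1$, $A=D^bA_1$ and $R_0=(I+\Omega)^{-1}$. Then

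$$\sum_j\nu_j=\big\|A_1^{1/2}R_0\Phi_1^*(D^{-b}I+\Phi_1R_0\Phi_1^*)^{-1}\big\|_{\rm HS}^2.$$

For fixed $\Omega$ this is nondecreasing in $D$, and $\mathcal F$ does not depend on $D$. We may therefore assume $D=D'$, so that Lemma 4 applies.

*Step 3: leaving out a private example.* Put $Z=A^{1/2}RA^{1/2}$. For a private example $j$ of agent $i$, put

$$R_j=(R^{-1}-\phi_j\phi_j^*)^{-1},\qquad Z_j=A^{1/2}R_jA^{1/2},\qquad\ell_j=\langle\phi_j,R_j\phi_j\rangle.$$

The Sherman–Morrison formula gives $R\phi_j=R_j\phi_j/(1+\ell_j)$ and $\|Z_j-Z\|_{\rm HS}=(1+\ell_j)\nu_j$.

Both $R_j$ and the event $\mathcal E_j=\{R_j\preceq8(I+A)^{-1}\}$ are independent of $x_j$. By (3), $\phi_j\phi_j^*\preceq\frac18(I+A)$. Hence $\mathcal E\subseteq\mathcal E_j$, and $\ell_j\le1$ on $\mathcal E_j$. Integrating over $x_j$ gives

$$\mathbf E\nu_j\ge\frac1{4n_i}\,\mathbf E\,\mathbf 1_{\mathcal E_j}\|Z_jE_i\|_{\rm HS}^2.$$

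On $\mathcal E$ we have $\nu_j\le\|Z\|\langle\phi_j,R\phi_j\rangle\le4$, and so

$$\|ZE_i\|_{\rm HS}^2\le2\|Z_jE_i\|_{\rm HS}^2+32\nu_j.$$

Since $n_i\ge s\ge16$, it follows that $\mathbf E\,\mathbf 1_{\mathcal E}\|ZE_i\|_{\rm HS}^2\le10n_i\mathbf E\nu_j$. Average this over the private examples of agent $i$, of which there are at least $n_i/2$, and sum over $i$. We obtain

$$\sum_j\mathbf E\nu_j\ge\tfrac1{20}\,\mathbf E\,\mathbf 1_{\mathcal E}\|Z\|_{\rm HS}^2.\tag{11}$$

*Step 4: counting eigenvalues.* Fix an integer $t\ge0$ and put $k=2^tD$. With probability at least $1/2$, both $\mathcal E$ and the event of Lemma 5 occur. Let $g$ belong to the subspace of that lemma, and put $v=A^{1/2}g$. Then $\Omega g=0$ and $\|g\|^2\le C2^{tb}\|v\|^2$. By Cauchy–Schwarz,

$$\|v\|^4=\langle Ag,g\rangle^2\le\langle v,Zv\rangle\langle g,R^{-1}g\rangle\le C2^{tb}\langle v,Zv\rangle\|v\|^2.$$

Thus $Z$ has at least $2^tD\,p(2^tD)/4$ eigenvalues that are at least $c2^{-tb}$.

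For any $\zeta\ge0$, the numbers $(c2^{-tb})^2$ with $c2^{-tb}\le\zeta$ sum to at most $\frac43\zeta^2$. Therefore

$$\mathbf E\,\mathbf 1_{\mathcal E}\|Z\|_{\rm HS}^2\ge cD\sum_{t\ge0}2^{(1-2b)t}p(2^tD)\ge cD\sum_a\Big(1+\frac{s'\kappa_a}D\Big)^{1-2b}.$$

For the last inequality, keep for each $a$ only the least $t$ with $s'\kappa_a\le2^tD$. This $t$ satisfies $2^t\le2(1+s'\kappa_a/D)$. Combining the estimate with (10), (11) and $N\le2n$ completes the proof. ∎

For $u\ge1$ we have $m_{\rm eff}(t)\le m_{\rm eff}(ut)\le u^{2b-1}m_{\rm eff}(t)$. For the linear kernel, Theorems 1 and 2 therefore agree within a factor $C(\log n)^{4b-2}$ whenever $sD\le\min_in_i$, on every ensemble. This establishes (1).

### E. When Collaboration Matches Centralized Learning

Take $\sigma=1$, and let $D_*=n^{1/(b+1)}$, the effective dimension of the centralized problem. Define

$$\mathcal L(t)=\min_{1\le D\le D_*}\Big\{D^{-b}+\frac Dn\,m_{\rm eff}(tD)\Big\}.$$

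**Corollary 1.** *Suppose that $\min_in_i\ge sD_*$. Then*

$$c\,\mathcal L(1/s')\le\inf_{D\ge1}\ \sup_{\|\eta\|\le1}\mathcal R_\infty(\eta)\le C\,\mathcal L(s).$$

*Along any sequence of ensembles, the optimally tuned risk is $O(n^{-b/(b+1)})$ if $m_{\rm eff}(sD_*)=O(1)$, and only if $m_{\rm eff}(D_*/s')=O(1)$. The upper bound and sufficiency hold under (2). The lower bound and necessity hold for the kernels of Theorem 2.*

*Proof.* For $D\le D_*$, apply the two theorems. For $D>D_*$, the variance term in Theorem 2 is at least $D_*m_{\rm eff}(D_*/s')/n$, which is itself at least $D_*^{-b}$. This proves the display, and sufficiency follows on taking $D=D_*$.

If $\mathcal L(1/s')=O(D_*^{-b})$, the minimizing $D$ is of order $D_*$ and has $m_{\rm eff}(D/s')=O(1)$. The scaling inequality for $m_{\rm eff}$ then gives necessity. ∎

In the examples, the $n_i$ are equal and satisfy the hypotheses above.

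**Example 1 (public databases and expanders).** A public database of $k$ examples has $\kappa_a=k$ for all $a\ge2$.

Suppose instead that the agents lie on a graph of bounded degree, with $k$ examples shared across each edge. Then $\delta_+\asymp\delta_-\asymp k$, and (5) gives $\kappa_a\asymp k(\mu_a/k)^{1/b}$. On an expander, $\kappa_a\asymp k$ for $a\ge2$.

For both the public database and the expander,

$$m_{\rm eff}(t)\asymp1+m\min\{1,t/k\}^\alpha\tag{12}$$

with $\alpha=2b-1$.

**Example 2 (rings and grids).** On a periodic grid of dimension $q$, we have $\mu_a/k\asymp((a-1)/m)^{2/q}$. Summation gives (12) with $\alpha=\min\{qb/2,\,2b-1\}$. There is an extra logarithmic factor when the two entries coincide.

In both examples $\delta_+/\delta_-$ is bounded, so the lower bound is also sharp for the Matérn kernel. For $k\ge(n/m)^{1/(b+1)}$, substituting (12) shows that the optimally tuned risk is, up to logarithmic factors,

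$$n^{-b/(b+1)}+\Big(\frac m{nk^\alpha}\Big)^{b/(b+1+\alpha)}.$$

The centralized rate is reached at $k\approx D_*m^{1/\alpha}$:

| Ensemble | Threshold for $k$, up to logarithms |
|---|---|
| Ring | $D_*\,m^{2/b}$ |
| Two-dimensional grid | $D_*\,m^{1/b}$ |
| Expander or public database | $D_*\,m^{1/(2b-1)}$ |

At its threshold, a ring has minimum cut of order $D_*m^{2/b}$ and spectral gap of order $D_*m^{2/b-2}$. For an expander, both are of order $D_*m^{1/(2b-1)}$. So neither quantity can replace the connectivity spectrum in Corollary 1.

The last row is optimal among all ensembles. Since $\sum_a\kappa_a=N-n$, convexity gives

$$m_{\rm eff}(t)\ge m\Big(1+\frac{N-n}{mt}\Big)^{1-2b}.$$

For the linear kernel and $m\to\infty$, the centralized rate therefore requires

$$\frac{N-n}m\ge\frac{c\,D_*\,m^{1/(2b-1)}}{\log n}$$

extra copies of examples per agent, however they are arranged.

## IV. Discussion

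Equation (4) is what makes the two bounds meet. Summed over examples, it gives every constraint the same leverage, and Lemma 4 follows. Summed over eigenfunctions, it makes the Gram matrix of the constraints well conditioned outside a small subspace, and Lemma 5 follows.

The results have the following limits.

- On irregular ensembles, sharpness is proved only for the linear kernel. Formula (1) is the worst case over the class (2), and a particular kernel may do better.
- Theorem 2 covers exact agreement and quadratic penalties with $\lambda_i$ proportional to $n_i$. It does not cover other weights, post-processing of the estimates, or protocols that encode further information in their messages.
- The ensemble is independent of the inputs. This suits distributed databases, but excludes sensor networks in which location determines access.
- The number of passes in Theorem 1 does not depend on the conditioning of the kernel matrices, but it is large and has not been optimized.

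The trade-off between passes, overlap and risk remains open.
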